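# Selective Release by a Single Chord: A Short Proof of Rényi Privacy for the Truncated Gaussian Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian mechanism with selective release redraws its noise until the answer lands in a prescribed window. The main theorem behind the DPSUR training algorithm says that, when the window is a half-line, this mechanism is as private as the ordinary Gaussian mechanism in the Rényi sense. Earlier proofs analyze a closed formula for the truncated divergence or appeal to Gaussian isoperimetry.

We give a proof that needs neither. We translate the two untruncated Gaussians until their likelihood ratio equals that of the truncated pair, and then compare $y^\alpha$ with one of its chords. The proof uses no derivative and no Gaussian distribution function, and it covers all intervals and all pairs of query values at once. We also show that the end-to-end privacy bound that the DPSUR paper deduces from this theorem is false as stated, and we prove a weaker replacement.

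## 1 Introduction

Fu et al. [1] proposed DPSUR, a version of differentially private stochastic gradient descent that discards updates failing a noisy validation test. Its analysis rests on [1, Theorem 4.1]: a Gaussian mechanism with noise multiplier $\sigma$, rerun until its output lies below a threshold, still satisfies $(\alpha,\alpha/2\sigma^2)$-Rényi differential privacy.

This is not a direct instance of post-processing, because conditioning divides the output density by a constant that depends on the data. Two ways of handling that constant are known.

1. **Explicit computation.** Let $Z(\theta)$ be the mass that $\mathcal N(\theta,1)$ gives to the window. The divergence between the truncations of $\mathcal N(u,1)$ and $\mathcal N(v,1)$ is
$$
\frac{\alpha(u-v)^2}{2}+\frac1{\alpha-1}\ln\frac{Z(\alpha u+(1-\alpha)v)\,Z(v)^{\alpha-1}}{Z(u)^\alpha}.
$$
The second term is nonpositive for all $u,v$ and $\alpha>1$ exactly when $Z$ is log-concave, so the whole difficulty passes to that statement. It is treated in [1, 2] by a case analysis of $(\ln Z)''$. It can also be imported from Prékopa's theorem [3].

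2. **Isoperimetry.** The theorem is a special case of a result of Gopi, Lee and Liu [4], whose proof uses the isoperimetric inequality for strongly log-concave measures.

In this paper, we absorb the normalizing constants into a translation, so that they never have to be estimated. The one inequality we need is the convexity of $y\mapsto y^\alpha$, applied through the classical chord argument of Karlin and Novikoff [5]. Our contributions are the following.

- We give a short, self-contained proof of [1, Theorem 4.1]. It covers every interval, every real order $\alpha>1$, and both directions of the divergence in one argument.
- We give a counterexample to the theorem "Privacy loss of DPSUR" [1, Section 5.3], which therefore admits no proof. A gap in its derivation was pointed out earlier by Huang and Xie [6].
- We prove a valid end-to-end bound that charges for attempted updates.

Section 2 fixes notation, and Section 3 contains the complete proof of the main theorem. Section 4, which is independent of that proof, treats the end-to-end bound. Section 5 discusses related work, and Section 6 concludes.

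## 2 Preliminary Knowledge

### 2.1 Differential Privacy

Two datasets are neighbors if one is obtained from the other by adding a record. The results of Section 3 hold for any notion of neighbors.

**Definition 2.1 (Differential Privacy [7]).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in S]\le e^\epsilon\Pr[\mathcal M(D')\in S]+\delta$ for all neighbors $D,D'$ and all events $S$.

### 2.2 Rényi Differential Privacy

**Definition 2.2 (RDP [8]).** For $\alpha>1$ and densities $p,q$ with the same support, put
$$
D_\alpha(p\|q)=\frac1{\alpha-1}\ln\int (p/q)^\alpha\, q .
$$
A mechanism $\mathcal M$ is $(\alpha,R)$-RDP if $D_\alpha(\mathcal M(D)\|\mathcal M(D'))\le R$ for all neighbors $D,D'$.

Write $g_m$ for the density of $\mathcal N(m,1)$. Expanding and completing the square give, for all real $m$ and $c$,
$$
\frac{g_{m+c}(x)}{g_m(x)}=e^{cx-cm-c^2/2},
\qquad
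\int\Big(\frac{g_{m+c}}{g_m}\Big)^{\alpha}g_m=e^{\alpha(\alpha-1)c^2/2}. \tag{1}
$$

## 3 Selective Release: A Short Proof

### 3.1 Overview

Truncating two Gaussians to a common window multiplies their likelihood ratio by a constant. By (1), translating both Gaussians also multiplies the ratio by a constant, while leaving their divergence unchanged. We can therefore give the truncated pair and an untruncated pair the same likelihood ratio $L$. It then remains to compare two averages of the single function $L^\alpha$.

### 3.2 Gaussian Mechanism with Selective Release

Fix $\mu,\sigma>0$ and an interval $I$ with endpoints $-\infty\le a<b\le\infty$.

> **Algorithm 1 (selective release [1]).**
> 1. Clip the query value $f(D)$ to $[0,\mu]$.
> 2. Add fresh $\mathcal N(0,\mu^2\sigma^2)$ noise to the clipped value.
> 3. Return the result if it lies in $I$. Otherwise repeat step 2.

The case $a=-\infty$ of the next theorem is [1, Theorem 4.1].

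**Theorem 3.1.** *For every such interval $I$ and every $\alpha>1$, Algorithm 1 is $(\alpha,\alpha/2\sigma^2)$-RDP.*

*Proof.* Rescale so that the noise has variance $1$. The two clipped query values become $v+c$ and $v$, with $|c|\le1/\sigma$. The output densities $p$ and $q$ are proportional to $g_{v+c}$ and $g_v$ on $I$, and vanish elsewhere. If $c=0$ there is nothing to prove, and if $I=\mathbb R$ the claim is (1). Assume neither holds.

**Step 1: Match the likelihood ratios.** We have $p=Lq$, where $L(x)=Ke^{cx}$ for some constant $K>0$. By (1), we can choose $m$ so that also $g_{m+c}=Lg_m$. Put $g=g_m$. Since $q$, $g$, $Lq$ and $Lg$ are all probability densities,
$$
\int(A+BL)(q-g)=0\qquad\text{for all }A,B\in\mathbb R. \tag{2}
$$

**Step 2: Locate the set $J=\{q>g\}$.** The ratio $q/g$ is zero outside $I$. On $I$ it is a multiple of $e^{(v-m)x}$, and so is monotone. Hence $J$ is a subinterval of $I$, of positive length because $q$ and $g$ are different probability distributions. If $J$ were a half-line with endpoint $s$, then $(L-L(s))(q-g)$ would never change sign and would be nonzero inside $J$, contradicting (2). So $J$ has finite endpoints $s<t$.

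**Step 3: Subtract a chord.** Let $A+By$ be the line that meets $y^\alpha$ at $y=L(s)$ and $y=L(t)$. As $y^\alpha$ is convex and $L$ is monotone, $L^\alpha-A-BL$ is nonpositive on $J$ and nonnegative outside $J$. The function $q-g$ has the opposite signs. Therefore, by (2),
$$
\int L^\alpha q-\int L^\alpha g=\int(L^\alpha-A-BL)(q-g)\le0 .
$$
All these integrals converge, since $q$ and $g$ decay at least as fast as a Gaussian. By (1), $\int L^\alpha g=e^{\alpha(\alpha-1)c^2/2}$. Hence $D_\alpha(p\|q)\le\alpha c^2/2\le\alpha/2\sigma^2$. ∎

**Remark 3.2.** Step 3 works equally well with the convex function $(y-e^\epsilon)_+$ in place of $y^\alpha$. It then gives
$$
\int(p-e^\epsilon q)_+\le\int(g_{m+c}-e^\epsilon g_m)_+=\int(g_{v+c}-e^\epsilon g_v)_+ .
$$
Thus Algorithm 1 also inherits every $(\epsilon,\delta)$ guarantee of the ordinary Gaussian mechanism on the clipped query.

## 4 Privacy Analysis

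Theorem 3.1 conditions on one fixed interval. DPSUR conditions a candidate model on passing a loss test, and the candidates likely to pass need not form an interval or a convex set. This section shows that the difference matters.

### 4.1 The Claimed Privacy Loss of DPSUR

Starting from the current model $w$, one *attempt* of DPSUR has two phases.

**i. Training.** Draw a Poisson batch at rate $\gamma_t$. Clip each gradient to norm $C_t$, sum, and add Gaussian noise of standard deviation $\sigma_tC_t$ per coordinate. Subtract $\eta/B_t$ times the result from $w$ to obtain a candidate.

**ii. Validation.** Draw an independent Poisson batch at rate $\gamma_v$. Let $\Delta E$ be the average loss of the candidate on this batch minus that of $w$, with $\Delta E=0$ for an empty batch. Clip it to $[-C_v,C_v]$ to obtain $\overline{\Delta E}$. With a fresh $\xi\sim\mathcal N(0,1)$, replace $w$ by the candidate if
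$$
\overline{\Delta E}+2C_v\sigma_v\xi<\beta C_v. \tag{3}
$$

The algorithm returns the model after $T$ acceptances. The sampling rates and the nominal batch size $B_t$ are treated as public constants. For an integer $\alpha\ge2$, define
$$
\rho(\gamma,\sigma)=\frac1{\alpha-1}\ln\sum_{i=0}^\alpha\binom\alpha i(1-\gamma)^{\alpha-i}\gamma^ie^{(i^2-i)/2\sigma^2},
$$
$$
R=\rho(\gamma_t,\sigma_t)+\rho(\gamma_v,\sigma_v),\qquad
\kappa=\ln\frac{\alpha-1}{\alpha}-\frac{\ln\delta+\ln\alpha}{\alpha-1}.
$$
The claim of [1, Section 5.3] is that DPSUR is $(TR+\kappa,\delta)$-DP.

### 4.2 A Counterexample

We use the threshold $\beta=-1$ recommended in [1], and write $\Phi$ for the standard normal distribution function.

**Proposition 4.1.** *Fix any $\sigma_t>0$, integer $\alpha\ge2$, $\delta\in(0,1/2)$ and $\epsilon>0$. Some instance of DPSUR with $T=1$, $\beta=-1$ and $R\le\alpha/2\sigma_t^2+1$ is not $(\epsilon,\delta)$-DP.*

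Taking $\epsilon\ge\alpha/2\sigma_t^2+1+\kappa$ refutes the claim.

*Proof.* Take a scalar model initialized at $0$, with loss $xw-w^2$ on a record $x$. Let $D$ consist of $N$ zeros, and let $D'$ contain one further record equal to $1$. Set
$$
\gamma_t=C_t=1,\qquad \eta=B_t=N,\qquad \gamma_v=N^{-1/2},\qquad C_v=h^2,
$$
where $h>0$, $\sigma_v>0$ and $N$ will be chosen below. The candidate $W$ has law $\mathcal N(0,\sigma_t^2)$ on $D$ and $\mathcal N(-1,\sigma_t^2)$ on $D'$.

Let $r(w)$ be the probability that the candidate $w$ is accepted. Attempts are independent and identically distributed up to the first acceptance, so
$$
\Pr[\text{output}>0]=\frac{\mathbb E[r(W)\mathbf 1_{W>0}]}{\mathbb E[r(W)]}. \tag{4}
$$
On $D$, the function $r$ is even, and (4) equals $1/2$.

On $D'$, with probability tending to $1$ as $N\to\infty$, the validation batch is nonempty and contains only zeros. In that case $\Delta E=-W^2$. By (3),
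$$
r(w)\ \xrightarrow{N\to\infty}\ \Phi\Big(\frac{\min(w^2/h^2,1)-1}{2\sigma_v}\Big)\ \xrightarrow{\sigma_v\to0}\ \tfrac12\mathbf 1_{|w|\ge h}.
$$
By bounded convergence, the corresponding iterated limit of (4) is
$$
\frac{\Pr[W\ge h]}{\Pr[|W|\ge h]}\le\frac{\Pr[W\ge h]}{\Pr[W\le-h]}\le e^{-2h/\sigma_t^2}.
$$
The last inequality holds because the density of $W$ at $w$ is $e^{-2w/\sigma_t^2}$ times its density at $-w$.

Choose $h$ with $e^{\epsilon-2h/\sigma_t^2}+\delta<1/2$. For a sufficiently small fixed $\sigma_v$ and all large $N$, the event $\{\text{output}>0\}$ violates Definition 2.1. Finally, $\rho(1,\sigma_t)=\alpha/2\sigma_t^2$ and $\rho(N^{-1/2},\sigma_v)\to0$, so the bound on $R$ also holds for large $N$. ∎

The same proof works if $D'$ is formed by changing one zero of $D$ to $1$. Both training batches then have size exactly $N$, so it makes no difference whether gradients are divided by the nominal or the realized batch size.

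### 4.3 Overall Privacy Analysis of DPSUR

A valid bound follows by the standard device of capping the number of attempts. We use three published facts.

- A function of $\ell_2$-sensitivity $\Delta$, evaluated on a Poisson sample of rate $\gamma$ and perturbed by Gaussian noise of standard deviation $\sigma\Delta$ per coordinate, is $(\alpha,\rho(\gamma,\sigma))$-RDP for integers $\alpha\ge2$ [9].
- RDP bounds of a fixed order add under adaptive composition and are preserved by post-processing [8].
- An $(\alpha,R')$-RDP mechanism is $(R'+\kappa,\delta)$-DP for every $\delta\in(0,1)$ [10].

**Proposition 4.2.** *Let $\lambda=\Phi\big((\beta-1)/2\sigma_v\big)$. For every integer $M\ge T$ and every $\delta\in(0,1)$, DPSUR is $(MR+\kappa,\ \delta+\tau)$-DP, where $\tau=\Pr[\mathrm{Bin}(M,\lambda)<T]$.*

*Proof.* Let $\mathcal M$ be DPSUR. Let $\mathcal M_M$ run the same procedure, but return a failure symbol if $M$ attempts yield fewer than $T$ acceptances. The two phases have sensitivities at most $C_t$ and $2C_v$, so each attempt is $(\alpha,R)$-RDP. Hence $\mathcal M_M$, which is a function of the transcript of $M$ attempts, is $(\epsilon,\delta)$-DP with $\epsilon=MR+\kappa$.

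Since $\overline{\Delta E}\le C_v$, the test (3) succeeds whenever $\xi<(\beta-1)/2\sigma_v$. These events are independent and have probability $\lambda$, so $\mathcal M_M$ fails with probability at most $\tau$. Otherwise it agrees with $\mathcal M$ run on the same randomness. For any measurable set $S$ of models,
$$
\begin{aligned}
\Pr[\mathcal M(D)\in S]&\le\Pr[\mathcal M_M(D)\in S]+\tau\\
&\le e^\epsilon\Pr[\mathcal M_M(D')\in S]+\delta+\tau\\
&\le e^\epsilon\Pr[\mathcal M(D')\in S]+\delta+\tau. \qquad ∎
\end{aligned}
$$

### 4.4 Discussion of Privacy

Proposition 4.1 uses a nonconvex loss and small validation noise, both of which the claimed theorem allows. It does not determine the true privacy loss of the particular models trained in [1]. Proposition 4.2 charges for about $T/\lambda$ attempts when $T$ is large, or roughly $6.3\,T$ for $\beta=-1$ and $\sigma_v=1$. We do not claim that this bound is tight.

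## 5 Related Work

**Truncated Gaussian mechanisms.** The statement of Theorem 3.1 is known. The half-line case is in [1], and the version for general intervals is in Fu, Sun, Liu and Chen [2]. Both papers compute with the extreme query values $0$ and $\mu$. Cesar and Rogers [11] earlier used a Rényi comparison of truncated Gaussians for private histograms. Hu et al. [12] give a closed form for the divergence and compare it with the Gaussian value at arbitrary locations.

**Strongly log-concave mechanisms.** Gopi, Lee and Liu [4, Theorem 4.1 and Corollary 4.3] compare a strongly log-concave distribution and its Lipschitz perturbation with a Gaussian pair, in any dimension. Their result is much more general than ours, and it implies both Theorem 3.1 and Remark 3.2.

**Crossing arguments.** Subtracting a chord to compare two densities that cross twice is the cut criterion of Karlin and Novikoff [5]. Yu [13] applies it to distributions with a log-concave ratio, using the observation that one exceeds the other on an interval. Steps 2 and 3 are an instance of this method, written out in full. Hargé [14] proves a related convex comparison between a Gaussian measure and its log-concave reweightings, after centering. What we add is Step 1, which matches the likelihood ratios so that one chord bounds the divergence directly. We are not aware of an earlier proof of Theorem 3.1 along these lines.

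**Privacy accounting.** Huang and Xie [6] observed that acceptance changes the effective sampling probability in DPSUR, and they proposed a different algorithm. Proposition 4.1 exhibits a separate obstruction. Its training batch is the whole dataset, and the leak comes from the way acceptance reshapes the gradient noise.

## 6 Conclusion

The Rényi guarantee for the Gaussian mechanism with selective release follows from one translation and one chord, with no estimate of the normalizing constants. The guarantee holds for every fixed interval. It does not extend to the loss-based selection in DPSUR, whose claimed end-to-end bound fails in general. Charging for attempted updates gives a valid bound, and we leave the sharp one open.
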